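# Distinguishing Without Counting: Ego-Subgraph Entropy Adds No Motif Counts to the Weisfeiler-Lehman Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Entropy Structural Encoding (EntSE) labels each node with the von Neumann entropy of its induced ego-subgraphs. It separates some graphs that the 3-WL test cannot, and collisions are rare on molecular benchmarks. We determine its worst-case counting power on unattributed graphs. At every level of the Weisfeiler-Lehman hierarchy, a linear combination of subgraph counts is determined with EntSE if and only if it is determined without EntSE. This holds for exact entropies at all radii simultaneously, and already on graphs of diameter at most two. In particular, message passing with EntSE cannot count triangles, and 3-WL with EntSE cannot count 4-cliques. We also find the order of the worst-case loss: the degree $d$ and the entropy determine the number of edges of a 1-hop ego-subgraph within a factor $O(d/\log d)$, and this is tight for infinitely many $d$.

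## 1 Introduction

The expressive power of Graph Neural Networks (GNNs) is usually measured in two ways. One asks which pairs of graphs a model separates, with the Weisfeiler-Lehman (WL) tests as the reference [23]. The other asks which substructures it counts [9, 24]. Message Passing Neural Networks (MPNNs) are weak in both senses, and structural encodings are a common remedy.

Qian et al. [1] recently proposed a particularly compact encoding. Their EntSE reduces the Laplacian spectrum of each ego-subgraph, or *context*, to its von Neumann entropy, and their KerSE compares two such entropies through a kernel. EntSE separates the $4\times4$ Rook's graph from the Shrikhande graph, and it markedly improves the PPGN architecture on the BREC benchmark. The authors ask whether one number keeps enough of the spectrum, and support a positive answer by measuring collision rates.

For counting, we show that the answer is negative in the strongest sense. The spectra of the 1-hop contexts let an MPNN count triangles and let 3-WL count 4-cliques. After the spectra are replaced by entropies, no additional count survives.

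Isolated collisions do not prove this. A pair of witnesses must have matching entropies at every node and every radius, must be equivalent for the underlying WL test, and must still differ in a prescribed count. We build gadgets that change entropies by prescribed amounts while remaining invisible to the WL test and to small patterns. Our contributions are as follows.

- **Exact Counting Power:** At every WL level, the test with EntSE determines the same graph motif parameters as the test without it (Theorem 4.2).
- **Entropy Masking:** Up to an integer multiple, the gadgets produce $\operatorname{tr}(P\log P)$ for every positive semidefinite rational matrix $P$ (Lemma 4.5).
- **Tight Approximation Order:** The worst-case ambiguity in the edge count of a 1-hop context has order $d/\log d$, only a logarithmic factor below the trivial bound (Theorem 4.7).

## 2 Related Works

**Substructure Counting.** Chen et al. [9] and Arvind et al. [2] studied which patterns the WL tests count. Neuen [18] and Lanzinger and Barceló [15] obtained the complete answer, building on [10, 12, 13, 21, 22]. Related characterizations cover subgraph GNNs [24] and spectral invariant GNNs [14]. Encodings by homomorphism counts [5] add counts by design, and the isomorphism types of 1-hop contexts determine all clique counts [19]. The lower bounds of [15, 18] do not apply once EntSE is added, because the first two tests then become strictly stronger. Theorem 4.2 extends those bounds to the stronger tests.

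**Entropy Collisions.** Passerini and Severini [20] observed collisions between disconnected graphs. De Beaudrap et al. [6] found small pairs with equal entropy and different spectra, and noted that the two graphs in each pair had equally many edges. Dairyko et al. [11] gave further examples. We obtain connected graphs of the same order $n$ and the same entropy whose edge counts differ by $\Omega(n/\log n)$. Our matching upper bound compares spectral entropy with degree entropy, following the idea of Liu, Fu and Wang [16].

**Borrowed Techniques.** The gadgets use the spectral decomposition of 2-lifts [7]. We hide them with a parity construction in the style of Cai, Fürer and Immerman [8]. Interpolating homomorphism counts over blow-ups is a standard method.

## 3 Preliminary Concepts

**Notations.** Graphs are finite, simple and unattributed. We write $\sqcup$ for disjoint union, $jX$ for $j$ disjoint copies, $\vee$ for join, $\square$ for the Cartesian product, and $X\times K_2$ for the bipartite double cover. The context $S_v^k$ is induced by the nodes within shortest-path distance $k$ of $v$. The *link* $\Lambda_v$ is induced by the neighbors of $v$. It has $\tau(v)$ edges, the number of triangles at $v$.

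**Von Neumann Entropy.** Let $\varphi(y)=y\log y$, $\varphi(0)=0$, and $\Psi(P)=\operatorname{tr}\varphi(P)$. A graph $S$ with $m\ge1$ edges and Laplacian $L_S$ has entropy
$$\mathcal H(S)=\log(2m)-\Psi(L_S)/(2m).$$
We set $\mathcal H(S)=0$ if $m=0$. For $s\in\{1,2\}$ put $\Psi_s(X)=\Psi(sI+L_X)$, which is additive over disjoint unions. The standard formula for the spectrum of a join gives
$$\Psi(L_{K_s\vee X})=s\,\varphi(|V(X)|+s)-\varphi(s)+\Psi_s(X).\tag{1}$$

**Weisfeiler-Lehman Tests.** We use the folklore tests $\ell$-FWL. Here 1-FWL is 1-WL, and 2-FWL is the test called 3-WL in [1]. Equivalence under $\ell$-FWL is equivalence in counting logic with $\ell+1$ variables [8]. The 2-FWL test determines the triangle counts $\tau(v)$ and the Laplacian spectrum.

**Graph Motif Parameters.** A motif parameter is a finite linear combination $f=\sum_F\alpha_F\hom(F,\cdot)$. The coefficients are unique, and the graphs with $\alpha_F\ne0$ form the *support*. Subgraph counts and induced subgraph counts are motif parameters [10]. A test *determines* $f$ if $f$ agrees on every pair that the test fails to separate.

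**Fact 3.1** ([18, Theorem 1.2 and Lemma 5.5]; see also [15]). *The $\ell$-FWL test determines a motif parameter if and only if every graph in its support has treewidth at most $\ell$.*

**Interpolation.** Suppose a polynomial vanishes whenever its variables are chosen in turn, each from an infinite set that may depend on the earlier choices. Then it is the zero polynomial.

## 4 Counting Power of Entropy Structural Encoding

We first state the characterization, then introduce the masking gadgets, and finally quantify the loss for triangles.

### 4.1 Main Result: No New Motif Counts

**Definition 4.1** (The $\ell$-EntWL Test). Color every node $v$ by the exact sequence $(\mathcal H(S_v^k))_{k\ge1}$, and run $\ell$-FWL on the colored graph.

**Theorem 4.2.** *For every $\ell\ge1$ and every motif parameter $f$, the following are equivalent.*

1. *Every graph in the support of $f$ has treewidth at most $\ell$.*
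2. *The $\ell$-EntWL test determines $f$.*
3. *The $\ell$-EntWL test determines $f$ among graphs of the form $K_1\vee X$.*

The proof is in Appendix C. Its substance lies in the cases $\ell=1,2$, where the Rook and Shrikhande graphs show that $\ell$-EntWL is strictly stronger than $\ell$-FWL [1].

**Corollary 4.3.** *A deterministic MPNN, Graph Transformer or hybrid of the two, with EntSE and KerSE as its only encodings, cannot count the cycles of any fixed length on all graphs. A PPGN with EntSE cannot count 4-cliques on all graphs.*

*Proof.* KerSE is a function of two initial colors. By induction over layers, the state of a node in the first group of models depends only on its 1-EntWL color and on the color histogram. A PPGN is bounded by 2-FWL on its colored input [3, 17]. Finally, $F$ lies in the support of its own subgraph count, so Theorem 4.2 applies. □

### 4.2 Gadget Construction: Entropy Masking

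Fix an integer $r\ge2$, the size of the patterns from which the gadgets must be hidden.

**Arrowhead Matrices.** Let $a,d_1,\dots,d_n,\beta_1,\dots,\beta_n$ be positive rationals. Let $M$ be the symmetric matrix indexed by $0,\dots,n$ with diagonal $(a,d_1,\dots,d_n)$, with $M_{0i}=M_{i0}=\sqrt{\beta_i}$, and with zeros elsewhere. Call $M$ *admissible* if $\sum_i\beta_i<a\min_i d_i$. Such a matrix is positive definite.

For $n\ge2$, let $M'$ and $M''$ be its principal submatrices on $\{0,\dots,n-1\}$ and $\{0,n\}$. Put
$$\Delta(M)=\Psi(M)+\varphi(a)-\Psi(M')-\Psi(M'').$$

**Gadgets.** Let $M$ be admissible with $n\ge2$. Its *base graph* is $K_{2,n}$, with sides $\{o,o'\}$ and $\{1,\dots,n\}$ and with *special edge* $o'n$. Fix a rational $\nu$ with $\sum_i\beta_i/a<2\nu<\min_i d_i$, and define the positive rationals
$$\nu_o=\nu_{o'}=\nu,\qquad \nu_i=\frac{\beta_i}{2\nu},\qquad \kappa_o=\kappa_{o'}=a-\sum_{i=1}^n\nu_i,\qquad \kappa_i=d_i-2\nu .$$
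A *type* is a pair $\gamma=(M,t)$, where $t$ is a positive integer for which all $t\nu_u$ and $t\kappa_u$ are integers greater than 2.

Fix $s\in\{1,2\}$ and a labeling $\sigma$ of the base edges by $\mathbb F_2$. Replace each base node $u$ by two independent sets $U_{u,0},U_{u,1}$ of size $t\nu_u$ and an independent *pad* of size $t\kappa_u-s$. Join the pad completely to both sets. For each base edge $uw$, join $U_{u,\alpha}$ completely to $U_{w,\alpha'}$ when $\alpha+\alpha'=\sigma_{uw}$.

The *untwisted* gadget $Y_\gamma^0$ has $\sigma=0$. The *twisted* gadget $Y_\gamma^1$ has $\sigma=1$ on the special edge only.

**Lemma 4.4.** *The graphs $Y^0_\gamma$ and $Y^1_\gamma$ are triangle-free and 1-WL equivalent, and $\Psi_s(Y^0_\gamma)-\Psi_s(Y^1_\gamma)=t\Delta(M)$.*

The change in $\Psi_s$ is linear in $t$. The change in a homomorphism count will turn out to be divisible by $t^2$. Combining several scales can therefore cancel the second change and keep the first.

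A *mask* is a finitely supported integer vector $c=(c_{M,t})$ indexed by types such that
$$\sum_t c_{M,t}\,t^j=0\qquad\text{for all }M\text{ and all }2\le j\le r.\tag{2}$$
Its *value* is $\operatorname{val}(c)=\sum c_{M,t}\,t\Delta(M)$. The values form an additive group.

**Lemma 4.5** (Masking). *For every positive semidefinite rational symmetric matrix $P$, some positive integer multiple of $\Psi(P)$ is the value of a mask.*

Both lemmas are proved in Appendix A.

### 4.3 Quantitative Limit: Approximating Triangle Counts

We begin with an example that can be checked by hand. The graphs
$$K_{32}\,\square\,K_2^{\square224}\qquad\text{and}\qquad K_8^{\square3}\,\square\,K_4^{\square14}\,\square\,K_2^{\square192}$$
are vertex-transitive and 255-regular, and both have $2^{229}$ nodes. Their 1-hop contexts are as follows.

| | First graph | Second graph |
|---|---|---|
| Nonzero Laplacian eigenvalues | $256,\ 32^{(30)},\ 1^{(224)}$ | $256,\ 8^{(18)},\ 4^{(28)},\ 1^{(208)}$ |
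| Entropy in bits | $\log_2 1440-214/45$ | $\log_2 720-169/45$ |
| Triangles at each node | 465 | 105 |

The two entropies are equal. The next lemma extends the example.

**Lemma 4.6.** *Let $s\in\{1,2\}$. There is a constant $C$ with the following property. Let $b$ be odd and sufficiently large, let $n=2^b$, and let $a$ be odd with $2nb\le2^a\le n^2/C$. Then some disjoint union of cliques $\Lambda$ has $n-s$ nodes, at least $n/3$ of them isolated, and $K_s\vee\Lambda$ has $2^{a-1}$ edges and entropy exactly $\log(n/16)$.*

The 1-hop context of a node of degree $d$ has $d+\tau(v)$ edges. The degree alone determines this number within a factor $(d+1)/2$.

**Theorem 4.7.**

1. *If two nodes of degree $d$ have equal 1-hop entropy, their values of $d+\tau$ differ by a factor at most $(1+o(1))\,d/(2e\ln d)$ as $d\to\infty$.*
2. *There is $c>0$ such that, for infinitely many $d$, two 1-EntWL equivalent graphs contain nodes of degree $d$ with the same stable color whose values of $d+\tau$, and of $\tau$, differ by a factor at least $cd/\ln d$.*
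3. *For the same $d$, there are two $d$-regular graphs of equal order, with a single 1-hop entropy shared by all their nodes, whose positive total triangle counts differ by a factor at least $cd/\ln d$.*

Lemma 4.6 is proved in Appendix B and Theorem 4.7 in Appendix D.

**Remark:** A different scalar avoids this loss in exact arithmetic. By the Lindemann-Weierstrass theorem, $\operatorname{tr}e^{-L_S}$ determines the spectrum of $L_S$. Ballini and Deniskin [4] use this argument for subgraph centrality. For $S=S_v^1$, the degree and $\operatorname{tr}L_S$ give $\tau(v)$. Moreover, $\operatorname{tr}L_S^3$ and the degrees within $S$, which 2-FWL knows, give the number of triangles in $S$, and hence the number of 4-cliques at $v$.

## 5 Conclusion

EntSE enlarges the set of graph pairs that the first two WL levels separate, but it adds no motif count at any level. For the edge count of a 1-hop context, its worst-case gain over the degree alone is logarithmic.

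**Limitation and Future Work.** These are worst-case results. The witnesses are very large and have high degrees, so they are compatible with the experiments of [1]. We do not analyze randomized neighbor sampling or backbones that use walk counts as edge attributes. The counting power of EntSE under a small degree bound, and the best constant in Theorem 4.7, are left open.

## A Proofs of Lemmas 4.4 and 4.5

*Proof of Lemma 4.4.* The base graph is bipartite and each pad has an independent neighborhood, so there are no triangles. The pads and the sets $U_{u,0}\cup U_{u,1}$ form an equitable partition whose parameters do not depend on $\sigma$. This gives 1-WL equivalence.

Let $\xi_u$ be the normalization of $\mathbf 1_{U_{u,0}}-\mathbf 1_{U_{u,1}}$. The span of these vectors is invariant under both Laplacians, and the two Laplacians agree on its orthogonal complement. On the span, $sI+L$ has diagonal entries $ta$ at $o,o'$ and $td_i$ at $i$. Its entry at a base edge $uw$ is $-(-1)^{\sigma_{uw}}t\sqrt{\nu_u\nu_w}$.

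Replace $\xi_o,\xi_{o'}$ by $-(\xi_o\pm\xi_{o'})/\sqrt2$. Since $2\nu\nu_i=\beta_i$, the matrix becomes $t(M\oplus(a))$ in the untwisted case and $t(M'\oplus M'')$ in the twisted case. The traces agree, so the terms in $\log t$ cancel and the difference is $t\Delta(M)$. □

*Proof of Lemma 4.5.* Fix $M$ and choose $r$ distinct scales $t$. The matrix $(t^j)_{1\le j\le r}$ is invertible, so (2) has an integer solution with $\sum_t c_{M,t}t\ne0$. It therefore suffices to show that $\Psi(P)$ lies in the $\mathbb Q$-span of the numbers $\Delta(M)$. Write $\equiv$ for congruence modulo this span.

**(i) Reduction to $2\times2$ matrices.** For positive rationals with $\beta<ad$, put
$$\Theta(a,d,\beta)=\Psi\begin{pmatrix}a&\sqrt\beta\\ \sqrt\beta&d\end{pmatrix}-\varphi(a)-\varphi(d).$$
By induction on $n$, every admissible $M$ satisfies
$$\Psi(M)\equiv\varphi(a)+\sum_i\varphi(d_i)+\sum_i\Theta(a,d_i,\beta_i).\tag{3}$$
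Take $n=2$ and $d_1=d_2=d$. The spectrum of $M$ consists of $d$ and the spectrum of the $2\times2$ matrix with parameter $\beta_1+\beta_2$. Hence
$$\Theta(a,d,\beta_1+\beta_2)\equiv\Theta(a,d,\beta_1)+\Theta(a,d,\beta_2)\qquad\text{whenever }\beta_1+\beta_2<ad.$$
Any two positive rationals are integer multiples of a common one. Thus $\Theta(a,d,\beta)\equiv\beta\,\theta(a,d)$ for some real number $\theta(a,d)$.

**(ii) Rational eigenvalues.** Put $\theta=\theta(1,1)$. Taking $\beta=x^2$ gives
$$\varphi(1-x)+\varphi(1+x)\equiv x^2\theta\qquad(x\in\mathbb Q,\ 0<x<1).\tag{4}$$
The cases $x=1/2$ and $x=1/3$, and the difference of the cases $x=3/5$ and $x=1/5$, read
$$\theta\equiv6\log3-8\log2,\qquad\theta\equiv30\log2-18\log3,\qquad4\theta\equiv30\log2-15\log3 .$$
The last two give $\theta\equiv\log3$. Then $5\log3\equiv8\log2$ and $19\log3\equiv30\log2$. Since $5\cdot30\ne8\cdot19$, we get $\log2\equiv\theta\equiv0$.

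For an integer $j\ge3$, the case $x=1-2/j$ of (4) now gives $\log j\equiv\frac{j-1}{j}\log(j-1)$. By induction $\log j\equiv0$. Hence $\varphi(y)\equiv0$ for every rational $y\ge0$.

Given $a,d$, choose a rational $0<y<\min(a,d)$ and set $\beta=(a-y)(d-y)$. The $2\times2$ matrix has the rational eigenvalues $y$ and $a+d-y$, so $\theta(a,d)\equiv0$. By (3), $\Psi(M)\equiv0$ for every admissible $M$.

**(iii) Irrational eigenvalues.** Let $p$ be a monic irreducible factor over $\mathbb Q$ of the characteristic polynomial of $P$, with roots $0<y_0<\dots<y_n$ and $n\ge1$. Choose rationals $d_i\in(y_{i-1},y_i)$ and expand
$$\frac{p(z)}{\prod_i(z-d_i)}=z-a-\sum_i\frac{\beta_i}{z-d_i},\qquad\beta_i=-\frac{p(d_i)}{\prod_{j\ne i}(d_i-d_j)} .$$
All coefficients are rational. Interlacing gives $\beta_i>0$ and $a=\sum_{i\ge0}y_i-\sum_{i\ge1}d_i>y_0$.

As each $d_i$ approaches $y_i$, all $\beta_i$ tend to zero. We can therefore make the corresponding matrix $M$ admissible. Its characteristic polynomial is $p$, so $\sum_i\varphi(y_i)\equiv0$. Summing over all irreducible factors gives $\Psi(P)\equiv0$. □

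## B Proof of Lemma 4.6

Use logarithms to base 2. For a graph $\Lambda$ put
$$z(\Lambda)=\big(2|E(\Lambda)|,\ \Psi_s(\Lambda)-|V(\Lambda)|\varphi(s)\big).$$
This vector is additive over disjoint unions and vanishes on isolated nodes. For $j\ge2$,
$$z_j:=z(K_{2^j-s})=(2^j-s-1)\,\big(2^j-s,\ j2^j-\varphi(s)\big)\in\mathbb Z^2 .$$
By (1), a graph $\Lambda$ on $n-s$ nodes gives the required edge count and entropy exactly when $z(\Lambda)$ equals
$$z^*=\big(2^a-2sn+s(s+1),\ (a-b+4)2^a-snb-(n-s-1)\varphi(s)\big).$$
It suffices to write $z^*$ as a nonnegative integer combination of the $z_j$ using at most $n/2$ nodes, and then add isolated nodes.

**(i) Integrality.** Let $\mathbb L$ be the group generated by the $z_j$.

For $s=1$, the vectors $z_2=(6,16)$, $z_3=(42,144)$ and $z_4=(210,896)$ generate $6\mathbb Z\times16\mathbb Z$. This group contains $z^*$, because $a$ and $b$ are odd and large.

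For $s=2$, we have $z_2=(2,6)$, $z_3-15z_2=(0,20)$ and $z_5-435z_2=(0,1972)$. So $\mathbb L$ contains $(2,2)$ and $4\mathbb Z^2$, while $z^*\equiv(2,2)\pmod4$. In both cases $z^*\in\mathbb L$.

**(ii) Rounding.** We claim that there is a constant $R$ such that, for all large $J$, any real representation $\sum_{j=2}^Jx_jz_j$ of an element of $\mathbb L$ can be made integral by changing each coefficient by at most $R$.

Let $\pi_j(x,y)=(x,y-jx)$. For fixed $i$, we have $4^{-j}\pi_j(z_{j-i})\to4^{-i}(1,-i)$ as $j\to\infty$. Hence $z_j=\alpha_jz_{j-1}+\alpha'_jz_{j-2}$ for large $j$, with $(\alpha_j,\alpha'_j)\to(8,-16)$. Choose $j_0$ so that $z_2,\dots,z_{j_0}$ generate $\mathbb L$ and $|\alpha_j|,|\alpha'_j|\le17$ for $j>j_0$.

For $j=J,\dots,j_0+1$ in turn, round the current coefficient down and transfer its fractional part to $z_{j-1}$ and $z_{j-2}$. Then round the remaining coefficients down. The error is an element of $\mathbb L$ of bounded norm. There are finitely many such elements, and each is an integer combination of $z_2,\dots,z_{j_0}$. This proves the claim.

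**(iii) Positivity.** Take $J=a-b+5$, which tends to infinity with $b$, and let $w=R\sum_{j=2}^Jz_j$. Then
$$2^{-a}\pi_J(z^*)=\big(1,\,-1-snb/2^a\big)+o(1),\qquad 2^{-a}\pi_J(w)=O(R4^J/2^a)=O(R/C),$$
where $0<snb/2^a\le1$. The directions of $\pi_J(z_J)$ and $\pi_J(z_{J-3})$ tend to $(1,0)$ and $(1,-3)$. For large $C$ and $b$, it follows that $z^*-w$ is a nonnegative combination of $z_J$ and $z_{J-3}$.

Thus $z^*$ has a real representation with all coefficients at least $R$. Step (ii) turns it into a nonnegative integer one. The number of nodes used is at most
$$\frac{2^a}{2^{J-3}-3}+2R\sum_{j\le J}2^j\le(1+o(1))\frac n4+\frac{128Rn}{C}\le\frac n2.\qquad\square$$

## C Proof of Theorem 4.2

Fact 3.1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Assume statement 3, and define $g(X)=f(K_1\vee X)$. Since
$$\hom(F,K_1\vee X)=\sum_{I\text{ independent in }F}\hom(F-I,X),\tag{5}$$
$g$ is a motif parameter, possibly with a constant term. Choose $r\ge2$ so that every graph in the support of $f$ has at most $r$ nodes.

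It suffices to prove that **$\ell$-FWL determines $g$**. Indeed, suppose that the support of $f$ contains a graph of treewidth above $\ell$, and take such a graph $F$ with the most nodes. By (5), $F$ has the same nonzero coefficient in $g$. This contradicts Fact 3.1.

For $\ell\ge3$, the entropy colors are redundant. On graphs of a given order, one variable can hold $v$ while three others define $S_v^k$ and the traces of the powers of its Laplacian. Each color is thus definable in counting logic with four variables. Adding a dominating node preserves $\ell$-FWL equivalence, so $\ell$-FWL determines $g$.

From now on $\ell\in\{1,2\}$. Call two graphs

- *locally equivalent* if $\ell$-FWL does not separate them under the node colors $\mathcal H(K_2\vee\Lambda_v)$;
- *triangle equivalent* if $\ell$-FWL does not separate them under the node colors $\tau(v)$.

We remove the large radii in C.1, reduce the remaining entropy to triangle counts in C.2, and remove the triangle counts in C.3.

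### C.1 Removing the Large Radii

**Lemma C.1.** *If $X$ and $X'$ are locally equivalent, then $g(X)=g(X')$.*

*Proof.* In $K_1\vee X$, the 1-hop context of $v\in V(X)$ is $K_2\vee\Lambda_v$. Every other context is the whole graph. By (1), the two cones are $\ell$-EntWL equivalent as soon as $\Psi_1(X)=\Psi_1(X')$. For $\ell=2$ this holds because $X$ and $X'$ are cospectral.

For $\ell=1$, Lemma 4.5 gives an integer $q\ge1$ and a mask $c$ with $\operatorname{val}(c)=q(\Psi_1(X)-\Psi_1(X'))$. Use gadgets with $s=1$. Let $Y$ contain $c_\gamma$ copies of $Y^1_\gamma$ when $c_\gamma>0$, and $|c_\gamma|$ copies of $Y^0_\gamma$ when $c_\gamma<0$. Obtain $Y'$ by exchanging twisted and untwisted gadgets. By Lemma 4.4,
$$qX\sqcup Y\ \text{ and }\ qX'\sqcup Y'\ \text{ are locally equivalent and have equal }\Psi_1.\tag{6}$$

Let $F$ be connected with at most $r$ nodes. Count homomorphisms from $F$ into a gadget by first assigning each node of $F$ to a pad or to a set $U_{u,\alpha}$. Each valid assignment contributes the product of the assigned set sizes. This product is divisible by $t^2$ if at least two nodes go to the sets $U_{u,\alpha}$. Otherwise, validity does not depend on $\sigma$.

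So, for fixed $M$, the difference $\hom(F,Y^0_{M,t})-\hom(F,Y^1_{M,t})$ is a combination of $t^2,\dots,t^r$. By (2), $\hom(F,Y)=\hom(F,Y')$. Together with (6), this gives for all $i\ge j\ge1$
$$g(jqX\sqcup iY)=g\big(jqX'\sqcup jY'\sqcup(i-j)Y\big)=g(jqX'\sqcup iY).$$
The outer expressions are polynomials in $(j,i)$, so they agree identically. Evaluating at $(1/q,0)$ gives $g(X)=g(X')$. □

### C.2 Masking the Local Entropies

**Lemma C.2.** *Let $X$ and $X'$ be triangle equivalent. Suppose there are a function $\chi$ and masks $c^p$ such that*
$$\Psi_2(\Lambda_p)=\chi(\deg p,\tau(p))+\operatorname{val}(c^p)$$
*for every node $p$ of either graph. Then $g(X)=g(X')$.*

*Proof.* Let $n=|V(X)|=|V(X')|$, and take an integer $b\ge\max|c^p_\gamma|$. For each type $\gamma$ used by any of the masks, take $2nb$ copies of its base graph. Call these copies *blocks*, and let $B$ be their disjoint union.

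Assign $b+c^p_\gamma$ blocks of type $\gamma$ to each $p\in V(X)$, using no block twice. Let $\sigma^p\in W:=\mathbb F_2^{E(B)}$ indicate the special edges of the blocks assigned to $p$. Write $E(u)$ for the set of edges of $B$ at $u$, and let $N$ be a positive multiple of $|W|$.

The graph $G$ has three kinds of nodes *over* each $p\in V(X)$. Here $u$ ranges over $V(B)$, and $t$ is the scale of the block containing $u$.

- *Cores* $(p,h,i)$, with $h\in W$ and $1\le i\le N/|W|$.
- *Hosts* $(p,u,x,i)$, with $x\in\mathbb F_2^{E(u)}$ and $1\le i\le t\nu_u$.
- *Pads* $(p,u,i)$, with $1\le i\le t\kappa_u-2$.

For each $(h,i)$, the cores $(p,h,i)$ form a copy of $X$. All other edges join nodes over the same $p$, regardless of the indices $i$:

- A core $(p,h)$ is adjacent to a host $(p,u,x)$ if $x+h|_{E(u)}$ is a constant vector.
- Hosts $(p,u,x)$ and $(p,w,y)$ are adjacent if $e=uw\in E(B)$ and $x_e+y_e=\sigma^p_e$.
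- A pad $(p,u)$ is adjacent to all cores over $p$ and to all hosts $(p,u,x)$.

Build $G'$ from $X'$ with the same $B$ and $N$. The *label* of a node consists of its kind, its index $i$, and its base node $u$ if it has one.

**(i) Entropies.** The link of a core over $p$ is the disjoint union of $\Lambda_p$ and one gadget with $s=2$ for each block. That gadget is twisted exactly when the block is assigned to $p$. By Lemma 4.4, the value of $\Psi_2$ on this link is
$$\Psi_2(\Lambda_p)+\sum_{\gamma=(M,t)}\Big(2nb\,\Psi_2(Y^0_\gamma)-(b+c^p_\gamma)\,t\Delta(M)\Big)=\chi(\deg p,\tau(p))+\text{const}.$$
The constant is the same in $G$ and $G'$. By (1), the local entropy color of a core depends only on $(\deg p,\tau(p))$.

The link of a pad does not involve $\sigma^p$. For a host $(p,u,x)$, extend $x$ to some $\omega\in W$. Translate its core neighbors by $\omega$, and translate its host neighbors at $w$ by $\omega|_{E(w)}+\sigma^p_{uw}\mathbf 1$. Since $B$ is bipartite, no two of these hosts are adjacent. The translation is therefore an isomorphism onto the link for $x=0$ and $\sigma^p=0$. So the colors of hosts and pads depend only on their labels.

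**(ii) Local equivalence.** For $\ell=1$, classify nodes by their label and by the stable color of $p$ in the triangle-colored refinement. This gives equitable partitions of $G$ and $G'$ with equal parameters. By (i), corresponding classes have the same color.

For $\ell=2$, define the *shift* between two equally labeled cores or hosts to be the difference of their vectors $h$ or $x$. Let $(z_1,z_2)$ lie over $(p_1,p_2)$ in $G$, and let $(z_1',z_2')$ lie over $(p_1',p_2')$ in $G'$. Call the two pairs *related* if the following hold.

- (a) Corresponding labels agree, and $(p_1,p_2)$ and $(p_1',p_2')$ have the same stable 2-FWL color.
- (b) For some $\omega\in W$, each core in the pair has shift $\omega$, and each host at $u$ has shift $\omega|_{E(u)}$ up to a constant vector.
- (c) Suppose both nodes are hosts over one node $p$, with counterpart $p'$. If they have the same base node, their shifts are equal. If their base nodes form an edge $e$, the $e$-coordinates of their shifts sum to $\sigma^p_e+\sigma^{p'}_e$.

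Related pairs agree in equality and adjacency, and by (i) they agree in node colors. The relation is nonempty and is closed under swapping the two coordinates. It remains to give, for related pairs, a bijection $z\mapsto z'$ such that $(z_j,z)$ is related to $(z_j',z')$ for $j=1,2$.

By (a), there is a bijection $p\mapsto p'$ that preserves the stable colors of $(p_1,p)$ and $(p_2,p)$. It sends $p_j$ to $p_j'$. Map the nodes over $p$ to those over $p'$, preserving labels and shifting all cores by $\omega$. For the hosts at $(p,u)$, choose one shift as follows.

1. If some $z_j$ is a host at $(p,u)$, use its shift. The conditions are inherited from the original pair.
2. If $z_1,z_2$ are hosts over $p$ at distinct neighbors $w_1,w_2$ of $u$, then (c) prescribes two different coordinates. Use any shift with these coordinates. Condition (b) holds for each new pair, because $E(u)$ and $E(w_j)$ share only one edge and a constant vector can correct the shift there.
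3. Otherwise, (c) prescribes at most one coordinate. Two hosts at the same neighbor have equal shifts, so they prescribe the same value. Use whichever of $\omega|_{E(u)}$ and $\omega|_{E(u)}+\mathbf 1$ has that value.

By induction on the rounds, related pairs receive the same 2-FWL color. The stable color of one pair determines the whole color histogram. Hence $G$ and $G'$ are locally equivalent for both values of $\ell$, and Lemma C.1 gives $g(G)=g(G')$.

**(iii) Homomorphism counts.** Let $F$ have at most $r$ nodes. To specify a homomorphism $F\to G$, first choose the set $A$ of nodes sent to cores and a homomorphism $\psi:F[A]\to X$. Next choose one of the $N$ copies of $X$ for each of the $k(A)$ components of $F[A]$. Each component of $F-A$ must then go to the hosts and pads of a single block.

Fix $A$ and $\psi$, and choose the copies of $X$ uniformly and independently. Let $j$ be a block and $R$ a union of components of $F-A$. Define $\mu_j(R)$ as the expected number of maps from $R$ to the hosts and pads of block $j$ that preserve all edges meeting $R$. In the ring $\mathbb Q[y_w:w\notin A]/(y_w^2)$, put
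$$m_j=\sum_R\mu_j(R)\prod_{w\in R}y_w .$$
Different blocks depend on disjoint coordinates of $h$, and these coordinates are independent. Therefore
$$\hom(F,G)=\sum_{A,\psi}N^{k(A)}\,\Big[\prod_{w\notin A}y_w\Big]\prod_jm_j,\tag{7}$$
where the brackets extract a coefficient. Each $m_j$ has constant term 1, so $\log m_j$ is a finite series.

Write $m_{\gamma,p}$ for the factor of a block of type $\gamma$ assigned to $p$, and $m_\gamma$ for that of an unassigned block. For fixed $M$, the coefficient of $\prod_{w\in R}y_w$ in either factor is a polynomial in $t$ of degree at most $|R|$. As in Lemma C.1, the twist affects only maps that send at least two nodes to hosts. Hence $m_{\gamma,p}\equiv m_\gamma\pmod{t^2}$.

Both properties pass to the logarithms. By (2), $\sum_\gamma c^p_\gamma(\log m_{\gamma,p}-\log m_\gamma)=0$ for every $p$. Consequently
$$\prod_jm_j=\exp\Big(b\sum_{\gamma,p}(\log m_{\gamma,p}+\log m_\gamma)\Big).$$
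Thus (7) is a polynomial in $(b,N)$. At $(0,1)$ only $A=V(F)$ contributes, and the value is $\hom(F,X)$. The same holds for $G'$. Interpolating the identity $g(G)=g(G')$ to $(0,1)$ gives $g(X)=g(X')$. □

**Lemma C.3.** *If $X$ and $X'$ are triangle equivalent, then $g(X)=g(X')$.*

*Proof.* Let $X[K_q]$ be obtained by replacing each node by a $q$-clique and each edge by a complete join. Put $X_q=K_{q-1}\vee X[K_q]$, so that $X_1=X$.

These operations preserve $\ell$-FWL equivalence with inherited colors. The triangle count at a new node is determined by $q$, $|V(X)|$, $|E(X)|$, and the degree and triangle count of its original node, if it has one. Hence $X_q$ and $X'_q$ are triangle equivalent.

We have $K_1\vee X_q=(K_1\vee X)[K_q]$. So for each node $p$ of $X_q$, the graph $K_2\vee\Lambda_p$ equals $S[K_q]$ for some 1-hop context $S$ of $K_1\vee X$. Its Laplacian eigenvalues are $q$ times those of $S$, together with $q(\deg_Sw+1)$ taken $q-1$ times for each $w\in V(S)$. With $D_S$ the degree matrix,
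$$\Psi(L_{S[K_q]})=q\Psi(L_S)+q(q-1)\Psi(D_S+I)+2\big(1+2\deg p+\tau(p)\big)\log q .$$
Only finitely many contexts $S$ arise from $X$ and $X'$. By Lemma 4.5, there is $q_0\ge1$ such that the first two terms are values of masks whenever $q_0\mid q$.

By (1), Lemma C.2 then applies and gives $g(X_q)=g(X'_q)$ for all such $q$. Both sides are polynomials in $q\ge1$, so they agree at $q=1$. □

For $\ell=2$, triangle equivalence is ordinary 2-FWL equivalence. This completes that case.

### C.3 Removing the Triangle Counts

Let $\ell=1$. Given a graph $X$, choose nonnegative integers $a_{v,q}$ for $v\in V(X)$ and $2\le q\le Q$, where $Q\ge3$. Let $W$ be a product of cyclic groups, with $a_{v,q}$ factors $\mathbb Z_q$ belonging to $v$.

On $V(X)\times W$, join $(u,w)$ to $(v,w)$ when $uv\in E(X)$. Also join $(v,w)$ to $(v,w')$ when $w$ and $w'$ differ in exactly one coordinate and that coordinate belongs to $v$. For $N$ a multiple of $|W|$, let $X\langle a,N\rangle$ consist of $N/|W|$ copies of this graph.

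A node over $v$ has link $\Lambda_v\sqcup\bigsqcup_qa_{v,q}K_{q-1}$. Its degree and triangle count exceed those of $v$ by
$$D_v=\sum_qa_{v,q}(q-1)\qquad\text{and}\qquad T_v=\sum_qa_{v,q}\binom{q-1}{2}.$$

**(i) A polynomial in $(N,D,T)$.** Let $F$ be connected. By translation symmetry, $\hom(F,X\langle a,N\rangle)/N$ counts the homomorphisms into one copy that send a fixed node of $F$ into $V(X)\times\{0\}$. Each uses at most $|E(F)|$ coordinates of $W$. The number that use exactly a given set of coordinates depends only on how many coordinates of each kind $(v,q)$ the set contains. The total is thus a combination of products of binomial coefficients in the $a_{v,q}$. Hence $g(X\langle a,N\rangle)$ is a polynomial in $(a,N)$.

Two choices with the same $(N,D,T)$ give triangle equivalent graphs, because the partition by $v$ is equitable. By Lemma C.3 and interpolation, the polynomial is invariant under every integer translation in the kernel of $a\mapsto(D,T)$. It therefore has the form $\Phi_X(N,D,T)$ for a polynomial $\Phi_X$.

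This polynomial is already determined by the variables with $q=2,3$, so it does not depend on $Q$. Also, $\Phi_X(N,0,0)=g(NX)$.

**(ii) Independence of $T$.** Suppose that $X$ is triangle-free, and fix a node $v$. Lemma 4.6 with $s=2$ gives links on $n-2$ nodes with equal entropy colors and distinct edge counts. Their number tends to infinity with $n$. For large $n$, each has at least $\deg v$ isolated nodes. Each is therefore realized over $v$ by a choice of the $a_{v,q}$ with $D_v=n-2-\deg v$.

Keep the multiplicities at all other nodes fixed, and take a common admissible $N$. The resulting graphs are locally equivalent. By Lemma C.1, $\Phi_X$ takes the same value at more values of $T_v$ than its degree, so it is constant in $T_v$ there.

This holds for infinitely many $D_v$, for all multiplicities at the other nodes, and then for infinitely many $N$. By interpolation, $\partial\Phi_X/\partial T_v=0$ identically.

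**(iii) Passing to the double cover.** Now let $X$ be arbitrary and let $\widetilde X=X\times K_2$. Give both lifts of $v$ the multiplicities $a_{v,q}$, and then replace $2\tau(v)$ factors $\mathbb Z_2$ by $\tau(v)$ factors $\mathbb Z_3$. This is possible when $a_{v,2}$ is large. Call the result $\widetilde a$.

The replacement preserves $D_v$ and raises $T_v$ by $\tau(v)$. Partitioning by $v\in V(X)$ shows that $X\langle a,2N\rangle$ and $\widetilde X\langle\widetilde a,N\rangle$ are triangle equivalent. By Lemma C.3 and interpolation,
$$\Phi_X(2N,D,T)=\Phi_{\widetilde X}(N,D,T+\tau),$$
where each vector on the right is copied to both lifts. Since $\widetilde X$ is triangle-free, step (ii) gives
$$g(2X)=\Phi_{\widetilde X}(1,0,\tau)=\Phi_{\widetilde X}(1,0,0)=g(X\times K_2).$$

Finally, let $X$ and $X'$ be 1-WL equivalent. Then $jX\times K_2$ and $jX'\times K_2$ are triangle-free and 1-WL equivalent, and hence locally equivalent. Lemma C.1 gives $g(2jX)=g(2jX')$ for every $j\ge1$. Interpolating to $j=1/2$ yields $g(X)=g(X')$. Thus 1-FWL determines $g$, and Theorem 4.2 follows. □

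## D Proof of Theorem 4.7

**Upper Bound.** Use natural logarithms. Let the contexts $S$ and $S'$ have $n=d+1$ nodes, $m\ge m'$ edges, and common entropy $H$.

Let $(p_j,v_j)$ be orthonormal eigenpairs of $\rho=L_S/(2m)$. Put $\delta_i=\rho_{ii}=\deg_S(i)/(2m)$, and let $H(\delta)$ be the Shannon entropy of $\delta$. Jensen's inequality gives
$$H(\delta)-H=\sum_{i,j}p_jv_j(i)^2\ln\frac{p_j}{\delta_i}\le\ln\sum_i\frac{(\rho^2)_{ii}}{\delta_i}=\ln\Big(1+\frac n{2m}\Big).$$
Both endpoints of a uniformly random directed edge have law $\delta$. By subadditivity, $\ln(2m)\le2H(\delta)$. Hence $2m\le(1+\frac n{2m})^2e^{2H}$.

The graph $S'$ has a dominating node, so $n$ is one of its Laplacian eigenvalues. Put $p=n/(2m')$ and let $h$ be the binary entropy function. Then $H\le h(p)+(1-p)\ln n$. Combining the two bounds,
$$\frac m{m'}\le\Big(1+\frac n{2m}\Big)^2\,n\cdot p\,n^{-2p}e^{2h(p)}.$$
If $m\le n^{3/2}$, the claim follows from $m'\ge n-1$. Otherwise, the first factor is $1+o(1)$.

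If $p\ge1/\sqrt{\ln n}$, then $pn^{-2p}e^{2h(p)}\le4e^{-2\sqrt{\ln n}}=o(1/\ln n)$. If $p<1/\sqrt{\ln n}$, then $e^{2h(p)}=1+o(1)$ and $pn^{-2p}\le1/(2e\ln n)$. This proves statement 1.

**Lower Bounds.** Apply Lemma 4.6 with the largest and the smallest permitted $a$, obtaining links $\Lambda$ and $\Lambda'$. Put $d=n-1$. The graphs $K_s\vee\Lambda$ and $K_s\vee\Lambda'$ have equal entropy, and their edge counts satisfy $m/m'=\Omega(d/\log d)$. Since $m\ge m'>d$, also $(m-d)/(m'-d)\ge m/m'$.

A disjoint union of cliques $\bigsqcup_iK_{q_i-1}$ is the link of every node of the Cartesian product of the $K_{q_i}$. Let $X$ and $X'$ be the products for $\Lambda$ and $\Lambda'$, replicated to have equal order. For $s=1$, these graphs prove statement 3.

For $s=2$, they are locally equivalent with $\ell=1$. The construction leading to (6) uses only Lemmas 4.4 and 4.5. It makes $K_1\vee(qX\sqcup Y)$ and $K_1\vee(qX'\sqcup Y')$ equivalent under 1-EntWL. The nodes of $qX$ and $qX'$ form corresponding classes of the equitable partitions, so they have the same stable color. They have degree $d$, and their 1-hop contexts are $K_2\vee\Lambda$ and $K_2\vee\Lambda'$. This proves statement 2. □
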